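# Rate-Constrained Remote Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning over a rate-limited link. A group of $N$ agents act in independent copies of an unknown Markov decision process (MDP). A decision-maker sees their states and rewards, but in each round it can send only $R$ bits per agent to the controller that selects the actions. Pase, Gündüz and Zorzi found the rate needed for sub-linear regret when the states are i.i.d. contexts, and left open the case in which actions affect the state. We solve this case for all finite communicating aperiodic MDPs. As $N$ grows, the least regret per step tends to a directed-information function $\ell(R)$, which is positive exactly below a threshold $R^*$. For a unique, ergodic optimal policy, $R^*$ is the entropy rate of the optimal actions. Our main result is that, above $R^*$, the link does not slow down learning. With $S$ states, $K$ actions, $T$ interactions, bias span of order $\Lambda$ and only $\Theta(\log T)$ agents, one scheme has regret $\tilde O(\sqrt{\Lambda SKT})$ up to lower-order terms. This is minimax optimal even without a rate limit. Below $R^*$, the same scheme approaches the optimal slope $\ell(R)$. The results extend to noisy channels, with capacity in place of $R$.

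## I. Introduction

Many learning systems separate the place where decisions are computed from the place where they are carried out. A server may monitor a fleet of machines and learn how to operate them, while its commands travel over a shared link. The designer then needs to know how much capacity the link must have, and how much reward is lost when it has less.

Pase, Gündüz and Zorzi [1] posed these questions for contextual bandits played by many agents. They identified the entropy $H(A^*)$ of the optimal arm as the boundary between linear and sub-linear regret. Their finite-time bound assumes that the rate constraint is inactive. They proposed the extension to reinforcement learning (RL), where the next state depends on the current state and action, as an open direction.

This extension raises three difficulties. First, a compressed action changes the future states, and with them the future load on the link. Second, policies of equal or nearly equal value can need very different rates, so it is not enough to wait for the learner to converge. Third, sub-linear regret leaves no room for a constant loss per step. In particular, the agents cannot be reset to a known state at fixed intervals.

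In this paper, we determine the trade-off between rate and regret for remote RL, and give a scheme that attains it without knowing the MDP. The scheme has two parts. An optimistic learner, which does not depend on $R$, assigns a gap to every action. A lossy compressor then uses these gaps as its distortion measure. A small surplus of rate reduces the distortion by a constant *factor*. We arrange for every error caused by the link to be either a smaller multiple of the distortion or of lower order, so the surplus pays for all of them. We close with examples that relate the threshold to $H(A^*)$ and to the information bottleneck.

## II. Related Work

For a known system, directed information is the standard measure of the rate needed for control. It governs the sequential coding of many parallel sources [2], [3] and rate-limited linear control [4], and it has been used to regularize MDPs [5]. The closest result is by Atay, Chandrasekaran and Kostina [6]. For general known dynamics and a finite horizon, they show that directed information gives the expected length of variable-length codes up to a logarithmic gap. They ask for finite descriptions of the infinite-horizon limit, and obtain one for a special class of systems in [7]. In our case the dynamics are unknown, the rate limit holds in every round, and the horizon can be exponential in the number of agents. The authors of [8] constrain instead the mutual information between the current state and action, which can be far above the rate actually needed.

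Fewer results involve learning. Communication and control are trained jointly in [9], and RL is used to design near-optimal coding and control policies in [10]. In [11], and in the remote RL setting surveyed in [12], the acting side observes the state, so the link does not have to carry state information. To our knowledge, no earlier work gives a rate threshold or a minimax regret bound for an unknown MDP whose state is hidden from the controller.

Without a rate limit, the minimax regret of average-reward RL is known up to logarithmic factors [13]–[15]. Our learner borrows the variance arguments of [16], [17], the analysis through Bellman surpluses of [18], the relation between $\chi^2$ balls and variance in [19], and the exploration argument of [20]. Our statistical lower bound adapts the example of [13]. On the coding side, Lemma IV.1 is a controlled analogue of Birch's entropy bounds [21]. We also use the entrywise stability of stationary distributions [22] and communication by rejection sampling [23].

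## III. Problem Formulation

### A. The Average-Reward MDP Problem

An MDP has a set $\mathcal S$ of $S\ge2$ states, a set $\mathcal A$ of $K\ge2$ actions, a kernel $P(s'|s,a)$, and rewards in $[0,1]$ with means $r(s,a)$. For $f:\mathcal S\to\mathbb R$, we write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$ and $\mathrm{sp}(f)=\max f-\min f$. In expressions such as $Pf-f$, the second term is evaluated at $s$. Entropies and $\log$ are in base 2.

We assume that the MDP is *communicating and aperiodic*, meaning that uniformly random actions give an irreducible aperiodic chain. Equivalently, the following holds for some integer $D\ge2$.

**Assumption A.** For all $s,s'$, some policy started at $s$ is at $s'$ after exactly $D$ steps with probability at least $1/D$.

The assumption persists when $D$ is increased. It places no mixing condition on the optimal policies, and it allows ties.

The optimal average reward $g^*$ and a bias function $h^*$ satisfy $g^*+h^*(s)=\max_a(r+Ph^*)(s,a)$ [24]. We set
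$$\Delta^*=g^*+h^*-r-Ph^*\ge0,\qquad \Lambda=1+\mathrm{sp}(h^*).$$
Repeated trials reach any state in expected time at most $D^2$. Since $Ph^*-h^*\le1$, this gives $\mathrm{sp}(h^*)\le D^2$.

### B. Rate-Constrained MDP

There are $N$ agents with arbitrary fixed initial states, and $J$ rounds. We write $T=NJ$ and assume $T\ge2$. In round $j$, the decision-maker knows the current states $S_{j,1},\dots,S_{j,N}$ and all past states, actions and rewards. It sends one of at most $2^{NR}$ messages, where $R>0$. The controller then selects the actions $A_{j,1},\dots,A_{j,N}$, and the agents receive rewards and move independently.

The controller sees neither states nor rewards. It remembers past messages and shares a random seed $\omega$ with the decision-maker. (The seed is removed in Sec. V-C.) The regret is
$$\mathrm{Reg}=Tg^*-\mathbb E\sum_{j=1}^J\sum_{i=1}^N r(S_{j,i},A_{j,i}).$$
When $P(\cdot|s,a)$ is one fixed distribution of full support, the environment is the contextual bandit of [1].

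## IV. Theoretical Limits

In this section, we define the relevant rate-distortion function and state the regret bounds that it governs.

### A. Rate-Distortion Function for Controlled Processes

Let $\mu$ be a law of $(S_1,A_1,\dots,S_L,A_L,S_{L+1})$. We say that $\mu$ *follows* a kernel $Q$ if, given the past, each $S_{k+1}$ has law $Q(\cdot|S_k,A_k)$. Let $\mathcal B_L(Q)$ be the polytope of such laws under which $S_{L+1}$ and $S_1$ have the same distribution. Define
$$\mu[f]=\frac1L\sum_{k=1}^L\mathbb E f(S_k,A_k),\qquad I(\mu)=\frac1L\sum_{k=1}^L I(S_{1:k};A_k\mid S_1,A_{1:k-1}).$$
Thus $I(\mu)\le\log K$ is the directed information per step, given the first state. For $\mu\in\mathcal B_L(P)$, we have $\mu[Pf-f]=0$ for every $f$, and hence $g^*-\mu[r]=\mu[\Delta^*]$. Let
$$\ell_L(R)=\min\{g^*-\mu[r]:\ \mu\in\mathcal B_L(P),\ I(\mu)\le R\},\qquad \ell(R)=\sup_L\ell_L(R).\tag{1}$$
Finally, let $R_L^*=\min\{R:\ell_L(R)=0\}$ and $R^*=\sup_LR_L^*$. Then $\ell(R)>0$ exactly when $R<R^*$.

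**Lemma IV.1.** The minimization in (1) is a convex program. The function $\ell$ is convex and non-increasing, with values in $[0,1]$. For every $L$,
$$\ell\Big(R+\frac{\log S}{L}\Big)\le\ell_L(R)\le\ell(R),\qquad R_L^*\le R^*\le R_L^*+\frac{\log S}L .$$

*Proof.* See Appendix B.

Short blocks therefore cost a little rate and no reward, however slowly the process mixes.

### B. Regret Bounds

We begin with the converse.

**Theorem IV.2 (Converse).** For all $N$ and $J$, every scheme, even one that knows the MDP, satisfies
$$\mathrm{Reg}\ \ge\ T\ell(R)-N\big(D\lceil D\ln J\rceil+2\big)\Big(1+\frac{\log S}R\Big).$$

*Proof.* See Appendix B.

The next theorem is our main result. Throughout, $C$ is a universal constant, and $\mathrm{poly}$ is a quantity bounded by a universal polynomial in $S,K,D,1/\epsilon$ and $\log T$.

**Theorem IV.3 (Achievability).** Let $0<\epsilon\le\min\{R,1\}$, and suppose that
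$$N\ge2000\,\epsilon^{-2}\log^2(64SK/\epsilon)\,\log T.\tag{2}$$
There is a scheme, depending only on $S,K,D,N,J,R,\epsilon$, such that for every MDP satisfying Assumption A,
$$\mathrm{Reg}\ \le\ T\ell(R-\epsilon)+C\sqrt{\Lambda SKT}\,\log(SKT)+N\,\mathrm{poly}.\tag{3}$$

*Proof.* See Appendix A.

If $R\ge R^*+\epsilon$, the first term in (3) is zero. If $N=\Theta(\log T)$, the last term is polylogarithmic in $T$. The parameter $D$ enters only the last term. When it is unknown, the choice $D=\lceil\log T\rceil$ is valid for all large $T$.

Neither the square-root term nor the logarithmic number of agents can be avoided.

**Lemma IV.4.**

1. Let $S\ge16$ be even, $\Lambda_0\ge2$ and $T\ge\Lambda_0S^3K$. For every $N$, every rate and every scheme, there is an MDP with $R^*=0$, $\Lambda\le2\Lambda_0$ and $D\le C(S+\Lambda_0)$ on which $\mathrm{Reg}\ge\sqrt{\Lambda_0SKT}/300$.
2. There is an MDP with $R^*<1$ on which every scheme of rate $R<1$ has $\mathrm{Reg}\ge J4^{-N}$.

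*Proof.* See Appendix A.

### C. Achievable Rate

For fixed $N$, let $\ell^{(N)}(R)$ be the infimum over schemes of $\limsup_{J\to\infty}\mathrm{Reg}/T$.

**Corollary IV.5.** Fix a communicating aperiodic MDP and $R>0$. As $N\to\infty$,
$$\ell(R)\le\ell^{(N)}(R)\le\ell(R)+O\big(N^{-1/2}\log^{3/2}N\big),$$
and $\ell^{(N)}(R)\le e^{-\Omega(N)}$ if $R>R^*$. The upper bounds are attained without knowing $P$ or $r$. In particular, the regret per step can be made to vanish if and only if $R\ge R^*$.

Suppose also that $\Delta^*(s,\cdot)$ has a unique zero for each $s$, and that the resulting policy has a single recurrent class, which is aperiodic. Then $R^*$ is the entropy rate of its stationary action process:
$$R^*=\lim_{L\to\infty}\tfrac1LH(A_1^*,\dots,A_L^*).$$

*Proof.* See Appendix B.

**Remark.** Suppose that the link consists of $N$ uses per round of a discrete memoryless channel of capacity $\mathsf C>0$. The proof of Theorem IV.2 applies as written with $R=\mathsf C$. For every $R<\mathsf C$, there are channel codes with maximal error probability $e^{-\Omega(N)}$ [25]. By a union bound over rounds, (3) still holds if, in addition, $N/\log T$ exceeds a constant depending on $R$ and the channel. Separate learning, compression and channel coding are thus asymptotically optimal.

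## V. Policy Compression

We now describe the scheme of Theorem IV.3. Its parameters are
$$L=\Big\lceil\frac{8\log S}\epsilon\Big\rceil,\quad b=\log\frac{64SK}\epsilon,\quad \alpha=\frac\epsilon{100b},\quad \eta=\frac\alpha{24LSD^2},\quad \lambda=\frac\alpha{20D^2},$$
$$\iota=\ln(6S^2KT^2),\quad n_0=\Big\lceil\frac{100S\iota}{\eta^3}\Big\rceil,\quad \Xi=\frac{3S}\lambda+14SD^2,\quad W=\Big\lceil\frac{4D^2}\alpha\Big\rceil .$$

### A. The Learner and the Distortion Measure

The decision-maker replaces each reward by a Bernoulli variable with that mean. It keeps counts $n(s,a)$ and empirical estimates $\hat r,\hat P$. We write $\beta(s,a)=\iota/n(s,a)$. One message is reserved to announce the end of a phase.

*Warm-up.* Only agent 1 is directed, by sending its action, and only its samples are counted. The warm-up proceeds in stages of $D+1$ rounds. Each stage uses a policy that maximizes the probability, under $\hat P$, of trying a pair with fewer than $n_0$ samples. The warm-up ends when no such pair remains.

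*Epochs.* At the start of an epoch, the decision-maker freezes and transmits its transition and reward counts. This takes $\mathrm{poly}$ rounds, whose samples are discarded. Both sides then compute the same plan from the frozen counts. The remaining rounds of the epoch are *operating rounds*. The epoch ends after the first operating round in which the number of new samples of some pair reaches its frozen count. There are at most $SK\log T+1$ epochs.

The learner finds $g\in[0,2]$ and $h$ with $\mathrm{sp}(h)\le4D^2$ such that
$$g+h(s)=\max_aV(s,a),\qquad V=\hat r+\sqrt\beta+\Xi\beta+\max\big\{ph:\ \chi^2(p\,\|\,\hat P(\cdot|s,a))\le2\beta\big\},\tag{4}$$
where $p$ ranges over distributions on $\mathcal S$. The distortion measure is
$$\Delta(s,a)=g+h(s)-V(s,a)\in[0,5D^2].$$
Every state has an action of zero distortion.

### B. The Compressed Policy

Let $\mathcal C$ be the set of kernels $Q$ with $|\sqrt Q-\sqrt{\hat P}|\le\sqrt\beta$ in every entry. The plan is a pair $(Q,\mu)$ attaining
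$$d=\min\{\mu[\Delta]:\ Q\in\mathcal C,\ \mu\in\mathcal B_L(Q),\ I(\mu)\le R-\epsilon/2\}.\tag{5}$$
The minimum exists by compactness.

Let $v^*(s,a)$ be the variance of $h^*$ under $P(\cdot|s,a)$. We call the estimates *accurate* if, for every sampled pair,
$$|\hat r-r|\le\sqrt\beta,\qquad \max_{s'}|\sqrt{\hat P}-\sqrt P|\le\sqrt\beta,\qquad |(\hat P-P)h^*|\le\sqrt{2\beta v^*}+D^2\beta.\tag{6}$$
If inaccurate estimates leave some step of the scheme undefined, the scheme acts arbitrarily.

**Lemma V.1.** If an epoch starts with accurate estimates, then (4) has a solution as required, $g\ge g^*$, and
$$d\le(1-49\alpha)G,\qquad\text{where } G=g-g^*+\ell(R-\epsilon).$$

*Proof.* See Appendix A.

The plan is made for $Q$ but must be executed under $P$. Correcting every discrepancy would be too costly, so we correct only those caused by unlikely transitions. Call $s'$ *common* for $(s,a)$ if $Q(s'|s,a)\ge36\beta/\eta^2$, and *rare* otherwise.

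A *configuration* is a prefix $x=(s_1,a_1,\dots,a_{k-1},s_k)$ with $k\le L$ and $\mu(x)>0$. Let $\nu(x)=\mu(x)/L$, which is a probability distribution on configurations. To *steer* an agent to a state, we make trials of $D$ rounds. Each trial uses a policy maximizing the probability $\hat p$, under $\hat P$, of ending at that state.

The operating rounds are divided into *runs* of length $J_0=\lceil c_0/(\alpha d)\rceil$, where $c_0=5D^2(W+4D^2)$ and $J_0=\infty$ if $d=0$. The end of the epoch cuts the last run short. In each run, the agents are treated independently as follows.

1. *Start.* The shared seed gives a configuration $x\sim\nu$ and an independent uniform delay in $\{1,\dots,W\}$. The agent plays a default action during the delay, and is then steered to the last state of $x$. A successful trial is accepted with probability $1/(2D\hat p)$. Trials continue until one is accepted, and the agent then becomes *active*.
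2. *Active round.* In configuration $x$ with last state $s$, the agent plays $a\sim\mu(\cdot|x)$ and moves to $s'$. The decision-maker draws an independent $y\sim Q(\cdot|s,a)$. It sets $z=s'$ if both $s'$ and $y$ are common, and $z=y$ otherwise. The next configuration is $(x,a,z)$ if $k<L$, and $(z)$ if $k=L$.
3. *Repair.* If $z\ne s'$, the agent is steered to $z$ before it becomes active again.

The random acceptance in step 1 makes the starting time nearly independent of $x$. This keeps the agents from all needing the link in the same rounds.

We call this the *ideal process*, since it ignores how the actions reach the controller. A *step* is one agent in one operating round.

**Lemma V.2.** Let $\kappa=100S\beta/\eta^2$. In the ideal process, given the past at the start of an epoch with accurate estimates,
$$\mathbb E\sum\Delta\ \le\ \mathbb E\sum\big((1+2\alpha)d+10D^4\kappa\big)+N\,\mathrm{poly},$$
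where both sums are over the steps of the epoch.

*Proof.* See Appendix C.

### C. Coding Scheme

In each round, every agent has a symbol made of a tag and its action. The tag is "steer" during steering, $s_1$ in an active round with $k=1$, and "go" in any other active round. There are at most $2SK$ symbols. From the seed and the past symbols, the controller knows the index $k$ of the agent's current or pending configuration. If $k>1$, it also knows $(s_1,a_{1:k-1})$. It can therefore form the law
$$q^0(\text{go},a)=\mu(a|s_1,a_{1:k-1})\ \ \text{if }k>1,\qquad q^0(s_1,a)=\mu(a|s_1)/S\ \ \text{if }k=1,$$
with undefined conditionals taken to be uniform. The reference law $q_i$ of agent $i$ mixes $q^0$ with the uniform law, which gets weight $\epsilon/32$. Hence $q_i\ge2^{-b}$.

Let $p_i$ be the law of the symbol prescribed by the ideal process, which the decision-maker knows. During the delay, we instead take $p_i=q_i$ to be a fixed point mass. Put $\mathbf p=\prod_ip_i$, $\mathbf q=\prod_iq_i$ and $\Gamma=2^{N(R-\epsilon/8)}$.

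The seed supplies $\lfloor2^{NR}\rfloor-1$ fresh independent candidates with law $\mathbf q$. The decision-maker accepts a candidate with probability $\mathbf p/(\Gamma\mathbf q)$ if this ratio is at most 1, and rejects it otherwise. It sends the index of the first accepted candidate, or an arbitrary index if there is none.

**Lemma V.3.** Under (2), the coded and ideal processes can be coupled so that, with probability at least $1-2/T$, they agree until the first stage or epoch that starts with inaccurate estimates.

*Proof.* See Appendix C.

**Observation.** Newman's argument [26] removes the shared seed. For a fixed seed, the regret changes by at most 1 when each joint law of binary reward and next state moves by $T^{-2}$ in total variation. Apply Hoeffding's inequality on a net of these laws and on all initial states. This gives a list of seeds, of length polynomial in $S,K,T$, whose average regret is within $O(1)$ of the original for every MDP. The decision-maker picks one at random and sends its index, at a cost of $N\,\mathrm{poly}$.

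## VI. Examples

### A. Contextual Bandits

For i.i.d. states, identity (12) in Appendix B gives $LI(\mu)\ge\sum_{k=2}^LI(S_k;A_k)$, with equality for memoryless policies. Letting $L\to\infty$ shows that $\ell$ is Shannon's distortion-rate function, with the reward gap as distortion. With unique optimal arms we recover the threshold $H(A^*)$ of [1].

### B. Slowly Varying States and the Information Bottleneck

Let a binary state flip with probability $p\in(0,1)$ in each round, and let the reward be 1 if the action equals the state and 0 otherwise. The optimal policy has $I(S_1;A_1)=H(A_1^*)=1$, whereas $R^*$ is the binary entropy of $p$. The information-bottleneck quantity can thus overstate the required rate by an arbitrarily large factor.

### C. Periodic Dynamics

Let the state alternate between an idle state and a fresh fair bit that the action must match. Formula (1) gives $R^*=1/2$. However, agents that start together all need one bit in the same rounds, so every $R<1$ gives linear regret. Aperiodicity therefore cannot be dropped.

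## VII. Conclusion

We have determined the rate needed for remote RL with many agents in communicating aperiodic MDPs, and the reward lost at every lower rate. Above the threshold, logarithmically many agents suffice to attain the minimax regret of unconstrained learning. This is achieved by compressing an optimistic learner with its own action gaps as the distortion.

We have not made the scheme computationally efficient or optimized its lower-order term. The exact trade-off for a small fixed number of agents, and the extension to large state spaces, remain open.

## Appendix

### A. Regret Analysis

*1) Consequences of accuracy.* For a fixed pair and sample size, (6) fails with probability at most $(2S+4)e^{-\iota}$. This follows from Hoeffding's inequality, the Chernoff bound, and Bernstein's inequality. For the Chernoff bound we use that the binary divergence in nats is at least $(\sqrt x-\sqrt y)^2$. By a union bound, the estimates are always accurate with probability at least $1-1/T$.

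Assume accuracy, and take $Q\in\mathcal C$ and a pair with $n\ge n_0$. Then $|\sqrt P-\sqrt Q|\le2\sqrt\beta$ in every entry. For a common state, this is at most $\eta\sqrt Q/3$. For a rare state, $Q\le36\beta/\eta^2$ and $P\le64\beta/\eta^2$. Therefore
$$|P-Q|\le\eta Q\ \text{ on common states},\qquad P(\text{rare})+Q(\text{rare})\le\kappa\le\eta.\tag{7}$$
In particular, $P(\cdot|s,a)$ and $Q(\cdot|s,a)$ are within $\eta$ in total variation. This applies to $Q=\hat P$.

Over $D$ transitions from such pairs, probabilities under $P$ and $\hat P$ thus differ by at most $D\eta\le1/(4D)$. By Assumption A, a steering trial succeeds with probability at least $1/(2D)$ under both kernels. For the same reason, a warm-up stage tries an under-sampled pair with probability at least $1/(2D)$. While the estimates remain accurate, the warm-up has at most $2DSKn_0$ stages in expectation.

*2) Proof of Lemma V.1.* Equation (4) is the Bellman equation of an MDP whose actions are the pairs $(a,p)$. Its rewards lie in $[0,2]$, because $\beta\le\eta^3/(100S)$. Using $p=\hat P$, every state can be reached in expected time at most $2D^2$. Its discounted value functions therefore have span at most $4D^2$. After centering, a subsequential limit as the discount factor tends to 1 gives $(g,h)$.

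Let $u=h-h^*$, so that $\mathrm{sp}(u)\le5D^2$. Let $v(s,a)$ be the variance of $u$ under $P(\cdot|s,a)$, and define the surplus $e=V-r-Ph$. By the definitions,
$$g-r=\Delta+e+(Ph-h),\qquad Pu-u=g-g^*+\Delta^*-\Delta-e.\tag{8}$$
We claim that
$$-\lambda v\le e\le\bar e+\lambda v,\qquad\text{where }\bar e=2\sqrt\beta+2\sqrt{2\beta v^*}+2\Xi\beta.\tag{9}$$

Fix a pair, and let $\hat\sigma$ be the standard deviation of $h$ under $\hat P$. Let $\psi$ be the inner maximum in (4) minus $\hat Ph$. Cauchy–Schwarz gives $0\le\psi\le\sqrt{2\beta}\,\hat\sigma$. If $\hat\sigma>\sqrt{2\beta}\,\mathrm{sp}(h)$, the upper bound is attained by $p=\hat P\,(1+\sqrt{2\beta}(h-\hat Ph)/\hat\sigma)$. In either case, $|\psi-\sqrt{2\beta}\,\hat\sigma|\le8D^2\beta$.

The standard deviation of $f$ under $P$ is $\min_c\|\sqrt P(f-c)\|_2$. So (6) and the triangle inequality give
$$|\hat\sigma-\sqrt{v^*}|\le\sqrt v+4D^2\sqrt{S\beta}.$$
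Moreover, $|\hat P-P|\le2\sqrt{\beta P}+\beta$ in every entry. Centering $u$ at $Pu$ gives
$$|(\hat P-P)u|\le2\sqrt{S\beta v}+5SD^2\beta.$$
Now write
$$e=(\hat r-r+\sqrt\beta)+\big((\hat P-P)h^*+\sqrt{2\beta v^*}\big)+\Xi\beta+\rho,$$
where $\rho=(\hat P-P)u+\psi-\sqrt{2\beta v^*}$. The bounds above yield
$$|\rho|\le3\sqrt{S\beta v}+13SD^2\beta\le\lambda v+(\Xi-D^2)\beta.$$
Together with (6), this proves (9).

We also need a variance inequality. For any $f$, put $\tilde f=\max f-f$. Factoring $\tilde f^2-(P\tilde f)^2$ shows that
$$\mathrm{Var}_{P(\cdot|s,a)}f\le P(\tilde f^2)-\tilde f^2+2\,\mathrm{sp}(f)\,(Pf-f)_+.\tag{10}$$

Take any $\mu'\in\mathcal B_L(P)$, and average (10) with $f=u$. By (8) and (9),
$$\mu'[v]\le10D^2\big((g-g^*)_++\mu'[\Delta^*]+\lambda\mu'[v]\big).$$
Since $10D^2\lambda=\alpha/2$, this gives $\lambda\mu'[v]\le\alpha((g-g^*)_++\mu'[\Delta^*])$. Averaging the second identity in (8), we obtain
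$$0\le\mu'[\Delta]\le g-g^*+\mu'[\Delta^*]+\alpha\big((g-g^*)_++\mu'[\Delta^*]\big).$$
A stationary law of an optimal policy has $\mu'[\Delta^*]=0$, which forces $g\ge g^*$. Taking instead the minimizer for $\ell_L(R-\epsilon)$ gives $\mu'[\Delta]\le(1+\alpha)G$.

Finally, let $\mu''\in\mathcal B_L(P)$ be a stationary law of a policy that uses only actions with $\Delta=0$. Mix it into $\mu'$ with weight $\epsilon/(2\log K)\ge50\alpha$. By convexity of $I$ (Appendix B), the mixture has information at most $R-\epsilon/2$. It is feasible in (5) because $P\in\mathcal C$. Hence $d\le(1-50\alpha)(1+\alpha)G\le(1-49\alpha)G$. ∎

*3) Proof of Theorem IV.3.* We analyze the ideal process, stopped at the first stage or epoch that starts with inaccurate estimates. By part 1 and Lemma V.3, this changes the regret by $O(1)$. The non-operating rounds cost $N\,\mathrm{poly}$ in expectation.

Write $\Sigma f$ for the expected sum of $f$ over all steps, using the quantities of the current epoch. Write $\lesssim$ for an inequality that holds up to an additive $N\,\mathrm{poly}$. We use two facts.

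First, suppose that $f$ is fixed at the start of each epoch and has span at most $\mathrm{poly}$. For each agent, the sum of $Pf-f$ over an epoch is a martingale plus a telescoping sum. Hence $|\Sigma(Pf-f)|\lesssim0$.

Second, omit the last round of each epoch. Each pair then has at most $n(s,a)$ visits in an epoch. Since $x\le\log(1+x)$ on $[0,1]$, the remaining steps satisfy
$$\sum\beta\le\iota SK\log T.\tag{11}$$
There are only $N\,\mathrm{poly}$ omitted steps. In particular, $\Sigma(10D^4\kappa)\lesssim0$.

Lemmas V.1 and V.2 now give $\Sigma\Delta\lesssim(1-\alpha)\Sigma G$. From (8), (9) and $g\ge g^*$, we have $u-Pu\le\Delta+\bar e+\lambda v$. Applying (10) to $-u$ gives $\Sigma v\lesssim10D^2\,\Sigma(\Delta+\bar e+\lambda v)$, and so
$$\lambda\Sigma v\lesssim\alpha\,\Sigma G+\alpha\,\Sigma\bar e .$$
By the definition of $G$ and the first identity in (8),
$$\Sigma\big(g^*-\ell(R-\epsilon)-r\big)=\Sigma(g-r-G)\lesssim\Sigma\Delta-\Sigma G+\Sigma\bar e+\lambda\Sigma v\lesssim2\,\Sigma\bar e .$$

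It remains to bound $\Sigma\bar e$. Since $Ph^*-h^*\le1$, inequality (10) gives $\Sigma v^*\lesssim2\Lambda T$. By Cauchy–Schwarz and (11),
$$\Sigma\bar e\lesssim C\sqrt{\Lambda T\cdot\iota SK\log T}.$$
This proves (3). ∎

*4) Proof of Lemma IV.4.* For the first claim, let $\delta=1/(2\Lambda_0)$, $m=S(K-1)/2\ge8$ and $\xi=\frac18\sqrt{m\delta/T}\le\delta/S$. The states are $(c,0)$ and $(c,1)$ for $1\le c\le S/2$, and all agents start at $(1,0)$.

- In $(c,1)$, every action gives reward 1 and leads to $(c,0)$ with probability $\delta$. Otherwise the state is unchanged.
- In $(c,0)$, an action $a<K$ gives reward 0 and leads to $(c,1)$ with probability $\delta$. Otherwise the state is unchanged. For one special pair $(c^*,a^*)$, the probability is $\delta+\xi$.
- In $(c,0)$, action $K$ gives reward $1/2$ and leads to $(c',0)$ with $c'$ uniform.

The Bellman equation is solved by
$$g^*=\frac{\delta+\xi}{2\delta+\xi},\qquad h^*(c,x)=\frac{(1-g^*)x}\delta-\frac S2\Big(g^*-\frac12\Big)\mathbf 1\{c\ne c^*\}.$$
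Hence $\Lambda\le\Lambda_0+2\le2\Lambda_0$ and $g^*\ge\frac12+\frac\xi{6\delta}$. Repeating $a^*$ at $c^*$ is optimal, so $R^*=0$. Any $c$ can be reached in expected time $O(S+\Lambda_0)$. The two-state chain there mixes in time $O(\Lambda_0)$ and has stationary probabilities at least $1/3$. This gives the bound on $D$.

For $f(c,x)=x/(2\delta)$, the function $r+Pf-f$ equals $\frac12+\frac\xi{2\delta}$ at the special pair and $\frac12$ elsewhere. If $n^*$ counts the uses of that pair, the expected total reward is thus at most $\frac T2+\frac\xi{2\delta}\mathbb En^*$.

In the MDP with no special pair, one of the $m$ candidates is used at most $T/m$ times in expectation. Make it special. The divergence between the two laws of the history is at most $2\xi^2T/(m\delta)$ nats. By Pinsker's inequality, $\mathbb En^*\le T/m+T/8\le T/4$. Therefore
$$\mathrm{Reg}\ge\frac{T\xi}{24\delta}\ge\frac{\sqrt{\Lambda_0SKT}}{300}.$$

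For the second claim, take i.i.d. Bernoulli$(1/4)$ states, two actions, and reward $\mathbf 1\{a=s\}$. Then $R^*$ is the binary entropy of $1/4$, which is less than 1. Given the seed and the past messages, fewer than $2^N$ action vectors can be selected in a round. After the first round, an unavailable vector is the vector of states with probability at least $4^{-N}$. For the first round, the same holds for some choice of initial states, by averaging. The expected regret is then at least $4^{-N}$ in every round. ∎

### B. Achievable Rate

Let $\mathsf h(s,a)$ be the entropy of $P(\cdot|s,a)$. For any law $\mu$ of length $L$ that follows $P$, put $\Phi(\mu)=LI(\mu)\ge0$. Expanding $H(S_{2:L+1},A_{1:L}|S_1)$ in two ways gives
$$\Phi(\mu)=\sum_{k=1}^L\mathbb E\,\mathsf h(S_k,A_k)-H(S_{2:L+1}\mid S_1,A_{1:L}).\tag{12}$$
The first term is linear in $\mu$, and conditional entropy is concave. So $I$ is convex.

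*1) Proof of Lemma IV.1.* A constant action, started from a stationary law, is feasible at rate 0. The convexity, monotonicity and range of $\ell_L$ and $\ell$ are now immediate. They imply
$$\ell(R)\le\ell(R+x)+x/R\qquad(R>0,\ x\ge0).\tag{13}$$

Take $\mu\in\mathcal B_L(P)$ and any $L'$. Concatenate $L'$ blocks, each drawn from $\mu$ given that its first state is the last state of the previous block. Every block has law $\mu$, and the blocks are independent given their boundary states. Conditioning on the last state lowers the entropy term of a block by at most $\log S$. By (12), the concatenation has $\Phi\le L'(\Phi(\mu)+\log S)$.

Now cut it into $L$ pieces of length $L'$. By the chain rule, the entropy term of the concatenation is at most the sum of the entropy terms of the pieces. So the values of $\Phi$ on the pieces sum to at most $L'(\Phi(\mu)+\log S)$.

Let $\mu'$ be the uniform mixture of the pieces. The first and last states of the concatenation have the same law, so $\mu'\in\mathcal B_{L'}(P)$. Also $\mu'[r]=\mu[r]$, and $I(\mu')\le I(\mu)+(\log S)/L$ by convexity. Hence $\ell_{L'}(R+(\log S)/L)\le\ell_L(R)$ for all $L'$, which gives both claims. ∎

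*2) Proof of Theorem IV.2.* Let $\mathbf S_j$ be the vector of states, and let $Y_j$ be what the controller receives in round $j$. Include the controller's own randomness in $\omega$. By the chain rule,
$$H(\mathbf S_{1:J+1}\mid\omega,Y_{1:J})=\sum_{j,i}\mathbb E\,\mathsf h(S_{j,i},A_{j,i})-\sum_jI(\mathbf S_{1:j};Y_j\mid\omega,Y_{1:j-1}).$$
Each mutual information is at most $NR$. The actions are functions of $(\omega,Y_{1:J})$, so the left side is at most $\sum_iH(S_{2:J+1,i}|A_{1:J,i})$. If $\mu_i$ is the law of the trajectory of agent $i$, then (12) gives $\sum_i\Phi(\mu_i)\le TR$.

We next turn $\mu_i$ into a law whose first and last states are equally distributed. Let $t=\lceil D\ln J\rceil$, $L=J+Dt$ and $w=Dt+1$. Consider the following policy of length $L$. Make up to $t$ trials from Assumption A to reach the initial state of agent $i$. After a success, generate $J$ steps according to $\mu_i$. Play a fixed action in all remaining steps. Start this policy from an invariant law of its $L$-step kernel, and call the result $\mu_i'\in\mathcal B_L(P)$.

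The success probability $p$ is at least $1-1/J$. So the expected number of steps outside the copy of $\mu_i$ is at most $w$. The first term of (12) for $\mu'_i$ is therefore at most $p$ times that for $\mu_i$, plus $w\log S$. Conditioning on the history of the trials shows that the entropy term for $\mu'_i$ is at least $p$ times that for $\mu_i$. Consequently,
$$\Phi(\mu_i')\le\Phi(\mu_i)+w\log S,\qquad L(g^*-\mu_i'[r])\le J(g^*-\mu_i[r])+w.$$
Mixing over $i$ gives $L\,\ell_L(R+w\log S/L)\le\mathrm{Reg}/N+w$. By Lemma IV.1 and (13),
$$J\ell(R)\le L\ell(R)\le\mathrm{Reg}/N+w+(w+1)(\log S)/R.\qquad∎$$

*3) Proof of Corollary IV.5.* The lower bound follows from Theorem IV.2. For the upper bounds, restart the scheme of Theorem IV.3 every $J'$ rounds. This is allowed because (3) holds for all initial states.

For the first bound, take $J'=N^c$ with $c$ a large constant, and let $\epsilon$ be a large multiple of $N^{-1/2}\log^{3/2}N$. Then (2) holds, the last two terms of (3) are $O(1/N)$ per step, and (13) gives $\ell(R-\epsilon)\le\ell(R)+O(\epsilon)$. If $R>R^*$, fix $\epsilon=\min\{1,R-R^*\}$ and take $J'=\lfloor e^{cN}\rfloor$ with $c$ small.

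Under the uniqueness hypothesis, the only law in $\mathcal B_L(P)$ with $\mu[\Delta^*]=0$ is the stationary law of the optimal policy. Hence $R_L^*=H(A^*_{1:L}|S_1)/L$, and Lemma IV.1 gives the formula. ∎

### C. Policy Compression

We fix an epoch with accurate estimates and condition on the past at the start of a run. We continue the run indefinitely, which can only increase the nonnegative sums and the probabilities bounded below. The agents are then independent.

*1) The chain of configurations.* In an active round, the state $z$ has a law $P'(\cdot|s,a)$. It equals $Q$ on rare states. On common states,
$$P'(z)=Q(\text{common})P(z)+P(\text{rare})Q(z).$$
By (7), $e^{-3\eta}Q\le P'\le e^{3\eta}Q$.

Observed at its active rounds, an agent's configuration is a Markov chain driven by $P'$ and started from $\nu$. If it were driven by $Q$, then $\nu$ would be invariant. The two kernels from the first state of one block to the first state of the next have entrywise ratios within $e^{\pm3\eta L}$. They therefore have the same closed irreducible classes, and these partition the support of $S_1$ under $\mu$.

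By the Markov chain tree theorem [27], the stationary probabilities of an irreducible chain on $c$ states are proportional to sums of products of $c-1$ transition probabilities. On each class, the two stationary laws thus have ratios within $e^{\pm6\eta L(S-1)}$. Keep the weights of the classes, and extend from first states to prefixes. We obtain an invariant law $\nu'$ of the chain driven by $P'$ with
$$e^{-\gamma}\nu\le\nu'\le e^\gamma\nu,\qquad\gamma=6\eta LS,\qquad e^{2\gamma}\le1+\alpha.$$
Since $\nu\le e^\gamma\nu'$, the configuration at the agent's $k$-th active round has law at most $e^\gamma\nu'\le(1+\alpha)\nu$, for every $k$.

*2) Proof of Lemma V.2.* Given the past, a trial in step 1 is accepted with probability within $D\eta$ of $1/(2D)$, and hence at least $1/(4D)$. Step 1 thus lasts at most $W+4D^2$ rounds in expectation, and its expected distortion is at most $c_0$. By part 1, the $k$-th active round has expected distortion at most $(1+\alpha)d$.

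Suppose that $d>0$. Apart from repairs, each run has conditional expected distortion at most
$$N\big(c_0+(1+\alpha)dJ_0\big)\le(1+2\alpha)NdJ_0.$$
Every run except the last has exactly $NJ_0$ steps, and $dJ_0\le c_0/\alpha+5D^2\le\mathrm{poly}$. Summing over the runs that are begun gives the first and last terms of the lemma. If $d=0$, there is one run, and the corresponding bound is $Nc_0$.

By (7), an active step at $(s,a)$ triggers a repair with probability at most $\kappa(s,a)$. A repair lasts at most $2D^2$ rounds in expectation, each of distortion at most $5D^2$. This gives the remaining term. ∎

*3) The load in a fixed round.* We show that, in every round of the run,
$$\mathbb E\,D_{KL}(p_i\|q_i)\le R-\epsilon/4.\tag{14}$$
The divergence is zero during the delay and is never more than $b$. Let $\phi(x)$ be its value in an active round with configuration $x$. With $q^0$ in place of $q_i$, its mean under $\nu$ would be $I(\mu)+(\log S)/L$. Since $q_i\ge(1-\epsilon/32)q^0$,
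$$\mathbb E_\nu\phi\le R-\frac\epsilon2+\frac\epsilon8+\frac\epsilon{16}=R-\frac{5\epsilon}{16}.$$

After step 1, the agent is described by a time-homogeneous Markov chain that records its configuration and the progress of any repair. Start this chain in an active configuration drawn from $\nu'$. Let $\bar\nu$ be its expected occupation measure up to, but excluding, the next active round. Since the next active configuration again has law $\nu'$, the measure $\bar\nu$ is invariant. It equals $\nu'$ on active states and has mass at most $2D^2\eta$ on repair states.

The initial law satisfies $\nu\le e^\gamma\bar\nu$, and this domination persists at all times. At any fixed time after a start from $\nu$, the expected divergence is thus at most
$$(1+\alpha)\mathbb E_\nu\phi+2e^\gamma D^2\eta\,b\le\mathbb E_\nu\phi+2\alpha b.$$

The number of trials in step 1 can be coupled with a geometric variable of parameter $1/(2D)$ that is independent of the delay and of $x$. The coupling fails with probability at most $2D\cdot D\eta\le\alpha$. So the joint law of the starting time and $x$ is within $\alpha$ of a product law, which adds at most $\alpha b$.

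Finally, the delay is uniform on $W$ values. The probability of being steered in step 1 during a given round is therefore at most
$$\frac1W\sum_{t\ge0}\Big(1-\frac1{4D}\Big)^{\lfloor t/D\rfloor}=\frac{4D^2}W\le\alpha .$$
The total is at most $\mathbb E_\nu\phi+4\alpha b=\mathbb E_\nu\phi+\epsilon/25$, which proves (14).

*4) Proof of Lemma V.3.* Fix a round of the run. Let $Z_i$ be the symbol of agent $i$ in the ideal process, and put
$$X_i=\max\{-b,\ \log(p_i(Z_i)/q_i(Z_i))\}.$$
The $X_i$ are independent and lie in $[-b,b]$. The log-ratio is below $-x$ with probability at most $2^{-x}$, so the truncation raises its mean by at most $2^{-b}/\ln2\le\epsilon/16$. By (14) and Hoeffding's inequality,
$$\Pr\big\{\mathbf p(\mathbf Z)>\Gamma\mathbf q(\mathbf Z)\big\}\le\exp\Big(-\frac{N\epsilon^2}{512b^2}\Big).$$

Given the past, let $\mathcal G=\{\mathbf z:\mathbf p(\mathbf z)\le\Gamma\mathbf q(\mathbf z)\}$, and let $B\ge2^{NR-1}$ be the number of candidates. Some candidate is accepted with probability at least $1-e^{-B\mathbf p(\mathcal G)/\Gamma}$, and it then has law $\mathbf p(\cdot|\mathcal G)$. The total variation distance between the decoded law and $\mathbf p$ is therefore at most
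$$\mathbf p(\mathcal G^c)+\mathbf p(\mathcal G)e^{-B\mathbf p(\mathcal G)/\Gamma}\le\mathbf p(\mathcal G^c)+\Gamma/B.$$

Couple the two processes round by round. There are at most $J$ runs, each with at most $J$ rounds. By (2), the probability of a disagreement is at most
$$J^2\exp\Big(-\frac{N\epsilon^2}{512b^2}\Big)+J\,2^{1-N\epsilon/8}\le\frac2T.\qquad∎$$
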